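# CURVATURE-CORRECTED GENTLEST ASCENT DYNAMICS FOR SADDLE POINTS OF PRESCRIBED INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized gentlest ascent dynamics (GAD) converges locally to saddle points of index $k$, but it can be trapped away from every critical point. It is shown here that the GAD is a truncation. When a $k$-plane descends along the gradient flow and its orthogonal complement ascends, their intersection point obeys the GAD equations up to two curvature terms. Keeping these terms gives a deterministic system whose vector field depends on a finite arc of a gradient trajectory. For a smooth Morse function with a Morse–Smale gradient flow, and for every initial frame, almost every solution of this system either escapes, in the sense that its arcs become unbounded, or converges exponentially to a saddle point of index exactly $k$. A random preconditioner arbitrarily close to the identity supplies the Morse–Smale property for every Morse function, with probability one. Escape is excluded for periodic energies and, with suitable starting data, for the saddle point and mountain pass geometries. A variant finds each index $1\le k\le n-1$ for discrete Lane–Emden energies on $\mathbb R^n$ with nondegenerate critical points. For periodic energies, the mean time needed to reach arcs of a given duration has a bound that is exponential in the duration but independent of the dimension.

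**Key words.** gentlest ascent dynamics, high-index saddle point, Oja flow, probability-one homotopy, Morse–Smale flow, global convergence

**MSC codes.** 37D15, 65H20, 65P99, 58E05

## 1. Introduction.

The computation of local minima rests on a global fact. For a Morse function, almost every trajectory of the gradient flow either leaves every bounded set or converges to a critical point of index zero. Saddle points are needed just as often, as transition states in chemistry and as unstable solutions of variational equations. The dynamical systems used to find them have no comparable guarantee.

Given an energy $f:\mathbb R^n\to\mathbb R$ and an index $1\le k\le n-1$, the standard system is

$$
\begin{cases}\dot x=-(I-2P)\nabla f(x),\\ \dot P=[P,[P,-\nabla^2f(x)]],\qquad P(0)=U_0U_0^\top,\end{cases}\tag{1.1}
$$

where $U_0\in\mathbb R^{n\times k}$ has orthonormal columns. For $k=1$ this is the gentlest ascent dynamics (GAD) of E and Zhou [7], which was extended to higher indices in [23]. Chu and Lin [5] identified its two parts as a Householder reflection and an Oja flow, wrote the latter as a double bracket equation, and proved local convergence. They left the global dynamics open.

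Later work sharpens the local theory [17] and gives local quadratic convergence at a prescribed index [6]. Su et al. [21] blend (1.1) with the gradient flow. Under the Morse–Smale condition, they prove that a connecting solution exists between critical points already joined by a gradient line. In the other direction, Levitt and Ortner [12] constructed open sets in which the GAD with fast rotation circulates forever without meeting a critical point. They concluded that global convergence would need a new idea.

The contribution of this paper is to identify two terms that are missing from (1.1), and to prove that restoring them yields the index-$k$ counterpart of the global fact above.

> **Main result** (Theorems 3.3 and 4.2, Corollary 4.3). Let $f$ be a smooth Morse function. If its gradient flow is not Morse–Smale, apply the random preconditioner of section 3.3, which makes it so with probability one. Then, for every $k$, every $U_0$, and almost every $x_0$, the solution of the corrected system (3.4) either escapes or converges exponentially to a saddle point of index exactly $k$. If $f$ is periodic, no solution escapes.

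No condition is placed on the Hessian away from the critical points, and its eigenvalues may cross freely. The price is that the corrected vector field is not local: it uses the Hessian along an arc of the gradient trajectory through $x$. Escape means that these arcs become unbounded. We do not claim that (1.1) itself converges globally.

Several ingredients are borrowed. Following a generic curve through its turning points is the idea of the global Newton method [3, 20] and of probability-one homotopies [4], but those methods control at most the parity of the index. The breaking of long gradient trajectories is standard in Morse theory [8, 22], and the existence of the saddle points in our applications is classical [11, 16]. Hyperbolic trajectories in fluids have been located by intersecting curves advected forward and backward [13]. The climbing image method reflects the force along an evolving curve [9]. For mountain passes, Barutello and Terracini [2] find long trajectories by bisection, and Pang [15] studies level set methods for general indices. What is new here is the exact relation between the two-surface construction and (1.1), the resulting dynamical system, and its almost global convergence to a prescribed index.

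Section 2 derives the missing terms. Section 3 sets up the corrected system and the transversality it needs. Section 4 contains the convergence analysis and a bound on the mean running time. Section 5 treats discretization and the Lane–Emden problem.

## 2. Basic mechanism.

Throughout, $f\in C^\infty(\mathbb R^n)$ is a Morse function, and $U_\perp$ completes $U_0$ to an orthogonal matrix. In this section $\varphi_t$ is the flow of $-\nabla f$. Through a point $x_0$ draw the two planes

$$
S=x_0+\operatorname{span}(U_0),\qquad T=x_0+\operatorname{span}(U_\perp).
$$

Let the first descend and the second ascend, so that $S_t=\varphi_t(S)$ and $T_t=\varphi_{-t}(T)$. A point $x$ of $S_t\cap T_t$ is the midpoint of a gradient trajectory of duration $2t$ that runs from $y=\varphi_{-t}(x)\in S$ to $z=\varphi_t(x)\in T$. We call this piece of trajectory the *arc* of $(x,t)$.

A long bounded arc must linger near critical points. A generic $k$-plane can be carried only to critical points of index at most $k$, and a generic $(n-k)$-plane can be reached only from critical points of index at least $k$. This suggests following the intersection point as $t\to\infty$.

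Let $U=U(x,t)$ and $V=V(x,t)$ be the orthonormal factors in the QR decompositions of $D\varphi_t(y)U_0$ and $D\varphi_t(x)^\top U_0$. Then $P=UU^\top$ projects onto the tangent space of $S_t$, and $Q=VV^\top$ projects onto the normal space of $T_t$. Write $\partial_w$ for the derivative with respect to $x$ in the direction $w$.

**PROPOSITION 2.1.** *Let $x(t)\in S_t\cap T_t$ be a smooth curve along which $V^\top U$ is invertible, and put $\Pi=U(V^\top U)^{-1}V^\top$. Then*

$$
\begin{cases}
\dot x=-(I-2\Pi)\nabla f,\\
\dot P=[P,[P,-\nabla^2f]]+2\,\partial_{\Pi\nabla f}P,\\
\dot Q=[Q,[Q,-\nabla^2f]]-2\,\partial_{(I-\Pi)\nabla f}Q.
\end{cases}\tag{2.1}
$$

*Proof.* Differentiating $\varphi_{-t}(x)\in S$ and $\varphi_t(x)\in T$ gives $\dot x+\nabla f\in\operatorname{span}(U)$ and $\dot x-\nabla f\in\ker V^\top$. Since $\Pi$ projects onto the first space along the second,

$$
\dot x+\nabla f=2\Pi\nabla f,\qquad \dot x-\nabla f=-2(I-\Pi)\nabla f .
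$$

If a matrix of full column rank solves $\dot Y=-HY$ with $H$ symmetric, then the orthogonal projector $P$ onto its range solves $\dot P=-HP-PH+2PHP=[P,[P,-H]]$. The matrix $D\varphi_t(y)U_0$ solves this linear equation, with $H=\nabla^2f$, along the curve $\varphi_t(y)$. So does $[D\varphi_{-t}(z)]^{-\top}U_0$ along the curve $\varphi_{-t}(z)$. These curves have velocities $-\nabla f$ and $\nabla f$. Hence

$$
\partial_tP-\partial_{\nabla f}P=[P,[P,-\nabla^2f]],\qquad \partial_tQ+\partial_{\nabla f}Q=[Q,[Q,-\nabla^2f]],
$$

and the chain rule gives (2.1). ∎

The vector $\Pi\nabla f$ is tangent to $S_t$, and $(I-\Pi)\nabla f$ is tangent to $T_t$. The two extra terms in (2.1) are therefore given by the second fundamental forms of the two surfaces.

Suppose they are deleted. Then $P$ and $Q$ solve the same equation from the same initial value, so $P=Q=\Pi$, and (2.1) becomes (1.1). *The GAD is the motion of the intersection point computed as though both surfaces stayed flat.* For quadratic $f$ they do stay flat, and the two systems coincide. In general the reflector is oblique, like the one introduced in [7] for nongradient fields.

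## 3. The corrected dynamics.

We allow a preconditioner. Let $M(x)$ be smooth and symmetric with $\frac12I\preceq M\preceq2I$, and from now on let $\varphi_t$ be the local flow of

$$
F=-M\nabla f .\tag{3.1}
$$

The case $M=I$ is that of section 2. We have

$$
-\langle\nabla f,F\rangle\ \ge\ \tfrac12\|\nabla f\|^2\ \ge\ \tfrac14\|\nabla f\|\,\|F\| .\tag{3.2}
$$

A compact set contains finitely many critical points, so by (3.2) every bounded half-orbit converges to one.

At a critical point $p$, the matrix $DF(p)$ is invertible and is self-adjoint for the inner product $u^\top M(p)^{-1}v$. Its unstable space $E^u(p)$ and the unstable manifold $W^u(p)$ have dimension $\operatorname{ind}p$, the Morse index. The stable objects $E^s(p)$ and $W^s(p)$ have dimension $n-\operatorname{ind}p$. The field $F$ is *Morse–Smale* if all unstable manifolds meet all stable manifolds transversally. In that case the index strictly decreases along every orbit that joins two distinct critical points.

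We use two classical results.

- *Parametric transversality* [10, Chap. 3]. If a smooth map $G(u,a)$, defined on an open subset of a product, is transverse to a submanifold, then so is $G(\cdot,a)$ for almost every $a$.
- *The inclination lemma* [14, Chap. 2]. If $y\in W^s(p)$ and the subspace $E$ is complementary to the tangent space of $W^s(p)$ at $y$, then $D\varphi_\sigma(y)E\to E^u(p)$ as $\sigma\to\infty$.

### 3.1. Passing through tangencies.

The system (2.1) breaks down when $S_t$ and $T_t$ become tangent. The remedy is to let $t$ be an unknown that may decrease.

Keep $S=x_0+\operatorname{span}(U_0)$. Let $T=\beta^{-1}(0)\ni x_0$, where $\beta:\mathbb R^n\to\mathbb R^k$ is smooth and $D\beta$ has rank $k$ on $T$. Except in section 5.2 we make the *standard choice* $\beta(z)=U_0^\top(z-x_0)$, for which $T$ is the plane of section 2. With $y=\varphi_{-t}(x)$ and $z=\varphi_t(x)$, form the QR decompositions

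$$
Y:=D\varphi_t(y)U_0=UR_U,\qquad Z:=D\varphi_t(x)^\top D\beta(z)^\top=VR_V,\tag{3.3}
$$

where $R_U$ and $R_V$ have positive diagonals. The *corrected dynamics* is

$$
\begin{cases}
x'=\delta\,F(x)-2\,U\operatorname{adj}(V^\top U)\,V^\top F(x), & x(0)=x_0,\\
t'=\delta:=\det(V^\top U), & t(0)=0,
\end{cases}\tag{3.4}
$$

where the prime denotes $d/ds$ and $\operatorname{adj}$ is the adjugate.

For the standard choice, (3.4) is a smooth autonomous system on the open set of pairs $(x,t)$ whose arc exists, and its vector field does not depend on $x_0$. Since $\|V^\top U\|\le1$, we have $|t'|\le1$ and $\|x'\|\le3\|F\|$. For $M=I$ and $\delta\neq0$, the quotient $x'/t'$ is the velocity in (2.1). In the excluded case $k=0$, the system is gradient descent.

Use the coordinates $(a,\eta,t)$ defined by $y=U_\perp a+U_0\eta$, and put

$$
h(\eta,t)=\beta\big(\varphi_{2t}(U_\perp a+U_0\eta)\big).
$$

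**LEMMA 3.1.** *Along (3.4), both $a$ and $h$ are constant. Moreover,*

$$
\det(Dh\,Dh^\top)^{1/2}=\det R_U\,\det R_V\,\|(\eta',t')\| .\tag{3.5}
$$

*In particular, the vector field vanishes exactly where $\operatorname{rank}Dh<k$.*

*Proof.* The identity $F(z)=D\varphi_t(x)F(x)$ gives $Dh=[\,Z^\top Y,\ 2Z^\top F(x)\,]$. Consider

$$
c=\big(-2\operatorname{adj}(Z^\top Y)Z^\top F,\ \det(Z^\top Y)\big).
$$

This vector lies in $\ker Dh$, and its entries are the maximal minors of $Dh$ up to sign. By the Cauchy–Binet formula, $\|c\|$ is the left side of (3.5). Substituting (3.3), we find

$$
c=\det R_U\det R_V\,\big(-2R_U^{-1}\operatorname{adj}(V^\top U)V^\top F,\ \delta\big).
$$

When $a'=0$, the relation $x=\varphi_t(y)$ gives $x'=Y\eta'+Ft'$. Hence (3.4) reads $a'=0$ and $(\eta',t')=c/(\det R_U\det R_V)$. ∎

### 3.2. Regular data.

Call the pair $(S,T)$ *regular* if

- **(R1)** $S$ is transverse to $T$, and the map $(y,t)\mapsto\varphi_{2t}(y)$, for $y\in S$ and $t>0$, is transverse to $T$;
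- **(R2)** $S$ is transverse to $W^s(p)$ and $T$ is transverse to $W^u(p)$, for every critical point $p$.

**LEMMA 3.2.** *For the standard choice and any $U_0$, the pair $(S,T)$ is regular for almost every $x_0$.*

*Proof.* Put $a=U_\perp^\top x_0$ and $b=U_0^\top x_0$. Condition (R1) holds if $(a,b)$ is a regular value of $(y,t)\mapsto(U_\perp^\top y,\,U_0^\top\varphi_{2t}(y))$. Condition (R2) holds if, for each $p$, the point $a$ is a regular value of $U_\perp^\top$ on $W^s(p)$ and $b$ is a regular value of $U_0^\top$ on $W^u(p)$. There are countably many critical points, so Sard's theorem applies. ∎

Under (R1), the set

$$
\Gamma=\{(y,t):\ y\in S,\ t\ge0,\ \varphi_{2t}(y)\in T\}
$$

is a one-dimensional manifold with boundary $(S\cap T)\times\{0\}$. It is closed in the domain of $(y,t)\mapsto\varphi_{2t}(y)$.

We arrange that $\delta>0$ at $(x_0,0)$ by changing the sign of one component of $\beta$ if necessary. By Lemma 3.1, the solution of (3.4) then traces the component of $\Gamma$ that starts at $(x_0,0)$, without stopping or repeating. That component is either a compact interval that ends at another point of $(S\cap T)\times\{0\}$, or a *ray* that leaves every compact subset of the domain. For the standard choice $S\cap T=\{x_0\}$, so it is a ray.

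### 3.3. A random preconditioner.

The Morse–Smale property is generic [19]. We need a version that leaves $f$ unchanged and preserves its symmetries.

Fix $0<\varepsilon\le\frac12$, and enumerate the nondegenerate compact intervals with rational endpoints as $J_1,J_2,\dots$. Choose smooth functions $\chi_j\ge0$ on $\mathbb R$ such that $\chi_j$ is positive exactly in the interior of $J_j$ and its derivatives of orders $0,\dots,j$ are bounded by $\varepsilon2^{-j}$. Let $\Xi_1,\Xi_2,\dots$ be independent and uniformly distributed on the symmetric matrices of spectral norm less than one. Put

$$
M(x)=I+\sum_{j\ge1}\chi_j(f(x))\,\Xi_j .\tag{3.6}
$$

Then $M$ is smooth and $\|M-I\|\le\varepsilon$. It is periodic or even whenever $f$ is.

**THEOREM 3.3.** *For every Morse function $f$, the field $F=-M\nabla f$ defined by (3.6) is Morse–Smale with probability one.*

*Proof.* Fix critical points $p,q$ with $f(p)>f(q)$, and an open ball $B$ about the origin with integer radius. There are countably many such choices. It therefore suffices to prove that, almost surely, transversality holds along every orbit from $p$ to $q$ contained in $B$.

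Choose $c\in(f(q),f(p))$ that is not the value of a critical point in $\overline B$. Choose a short interval $J_j=[c_-,c_+]\subset(f(q),f(p))$ around $c$. On $\overline B\cap f^{-1}(J_j)$ we have $\|\nabla f\|\ge c_0>0$, with $c_0$ independent of how short $J_j$ is. By (3.2), an orbit in $B$ crosses this layer in time at most $2|J_j|/c_0^2$. Also, $F$ and $DF$ are bounded on $B$ uniformly in all the $\Xi_i$.

Freeze every $\Xi_i$ with $i\ne j$. The manifolds

$$
A_+=W^u(p)\cap\{f=c_+\},\qquad A_-=W^s(q)\cap\{f=c_-\}
$$

do not depend on $\Xi_j$. For $u$ on the level $c_+$, let $\theta(u,\Xi_j)$ be the point where its orbit $\gamma$ reaches the level $c_-$, say at time $\sigma_1$. This map is smooth on the open set where the crossing takes place inside $B$.

We claim that $\partial\theta/\partial\Xi_j$ maps onto the tangent space of the level $c_-$. If it does not, there is a unit vector $\psi$ orthogonal to both its range and $F(\theta)$. Let $\psi(\sigma)=D\varphi_{\sigma_1-\sigma}(\gamma(\sigma))^\top\psi$. A change in the crossing time moves the endpoint along $F(\theta)$, so variation of constants gives

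$$
\int_0^{\sigma_1}\chi_j(f(\gamma))\,\psi(\sigma)^\top\Delta\,\nabla f(\gamma)\,d\sigma=0\quad\text{for every symmetric }\Delta .\tag{3.7}
$$

Take $\Delta=\psi g^\top+g\psi^\top$ with $g=\nabla f(\theta)$. Then $\psi^\top\Delta g\ge c_0^2$, while $\psi(\sigma)=\psi+O(|J_j|)$ and $\nabla f(\gamma)=g+O(|J_j|)$. The constants here do not depend on $u$ or on any $\Xi_i$. So if $J_j$ was chosen short enough, the integrand in (3.7) is positive on $(0,\sigma_1)$. This contradiction proves the claim.

By parametric transversality, for almost every $\Xi_j$ the restriction of $\theta(\cdot,\Xi_j)$ to $A_+$ is transverse to $A_-$ within the level set. Adding the flow direction gives the required transversality of $W^u(p)$ and $W^s(q)$. The exceptional set of sequences $(\Xi_i)$ is the projection of a Borel set and so is measurable. Fubini's theorem completes the proof. ∎

## 4. Convergence analysis.

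We first describe long arcs and then prove convergence. After that we give conditions that exclude escape, and we estimate the running time.

### 4.1. Long arcs.

Let $\mathcal A$ be the set of triples $(y,p,z)$ such that

$$
\operatorname{ind}p=k,\qquad y\in S\cap W^s(p),\qquad z\in T\cap W^u(p).
$$

Under (R2) these intersections are transverse and of dimension zero, so $\mathcal A$ is countable.

**LEMMA 4.1.** *Assume that $F$ is Morse–Smale and that (R2) holds. Let $\gamma_j:[0,2t_j]\to K$ be orbit segments in a compact set $K$, with $t_j\to\infty$, $\gamma_j(0)\in S$, and $\gamma_j(2t_j)\in T$. Suppose that $\gamma_j(0)\to y$ and $\gamma_j(2t_j)\to z$. Then:*

1. *$(y,p,z)\in\mathcal A$ for some critical point $p$.*
2. *For every neighborhood $\mathcal N$ of $p$ and every sufficiently large $\sigma_0$, we have $\gamma_j([\sigma_0,2t_j-\sigma_0])\subset\mathcal N$ for all large $j$.*

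*Proof.* For the first assertion we pass freely to subsequences. Suppose that $\gamma_j(a_j)\to w$ and $2t_j-a_j\to\infty$. This holds initially with $a_j=0$ and $w=y$.

The forward orbit of $w$ stays in $K$, so it converges to a critical point $q$. Hence there are $b_j\in[a_j,2t_j]$ with $\gamma_j(b_j)\to q$. Take a closed ball $B$ about $q$ that contains no other critical point. Let $c_j\le2t_j$ be maximal with $\gamma_j([b_j,c_j])\subset B$, and let $\gamma_j(c_j)\to w'$.

If $c_j-b_j$ is bounded, then $w'=q$. If it tends to infinity, the backward orbit of $w'$ stays in $B$. In both cases $w'\in W^u(q)$.

If $2t_j-c_j$ is bounded, then $z$ lies on the orbit of $w'$, so $z\in W^u(q)$ and we stop. If it tends to infinity, then $w'\in\partial B$, and we repeat the argument with $w'$ in place of $w$. The next critical point has lower energy, so the process terminates.

We obtain critical points $p_1,\dots,p_r$, with consecutive ones distinct and joined by an orbit, such that $y\in W^s(p_1)$ and $z\in W^u(p_r)$. Transversality at $y$ requires $k+(n-\operatorname{ind}p_1)\ge n$. Transversality at $z$ requires $(n-k)+\operatorname{ind}p_r\ge n$. Thus

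$$
\operatorname{ind}p_1\le k\le\operatorname{ind}p_r .
$$

The indices strictly decrease along the chain. Therefore $r=1$, and $p=p_1$ has index $k$.

For the second assertion, take a closed ball $B\subset\mathcal N$ about $p$ that contains no other critical point. By (3.2), an orbit that travels from the concentric ball of half the radius to $\partial B$ loses at least a fixed amount $\kappa>0$ of energy. For large $\sigma_0$, the points $\varphi_{\sigma_0}(y)$ and $\varphi_{-\sigma_0}(z)$ lie in the interior of the smaller ball, and their energies differ by less than $\kappa$. The same is true of $\gamma_j(\sigma_0)$ and $\gamma_j(2t_j-\sigma_0)$ for large $j$. The segment between them cannot leave $B$. ∎

We also need a convexity estimate. Let $\mu_p$ be the smallest absolute value of an eigenvalue of $DF(p)$, and let $0<\mu<\mu_p$. Write $\|v\|_p^2=v^\top M(p)^{-1}v$, and put $d(\sigma)=\|\gamma(\sigma)-p\|_p^2$ along an orbit $\gamma$. Since $DF(p)$ is self-adjoint for this norm,

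$$
\ddot d=4\|DF(p)(\gamma-p)\|_p^2+O(d^{3/2})\ \ge\ 4\mu^2d\tag{4.1}
$$

while $\gamma$ stays in a sufficiently small neighborhood of $p$.

### 4.2. Convergence to index $k$.

Let $[0,s_{\max})$ be the maximal forward interval of existence of a solution of (3.4). Measure its arcs by

$$
\varrho(s)=\max_{|\sigma|\le t(s)}\|\varphi_\sigma(x(s))\| .
$$

**THEOREM 4.2.** *Let $f$ be a smooth Morse function, and let $F$ be Morse–Smale. Suppose that $(S,T)$ is regular and that the solution of (3.4) traces a ray. For the standard choice, this holds for every $U_0$ and almost every $x_0$. Then exactly one of the following occurs.*

**(a)** *The solution escapes: $\varrho(s)\to\infty$ as $s\to s_{\max}$.*

**(b)** *The function $\varrho$ is bounded, $s_{\max}=\infty$, and $x(s)$ converges to a critical point $p$ of index exactly $k$. For every $\mu<\mu_p$ there is a constant $C$ such that*

$$
\|x(s)-p\|\le Ce^{-\mu t(s)} .\tag{4.2}
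$$

*Moreover, $t'(s)\to\delta_*>0$, $\operatorname{span}(U)\to E^u(p)$, and $\operatorname{span}(V)\to E^s(p)^\perp$. If $M=I$, then $\delta_*=1$, and both $UU^\top$ and $VV^\top$ converge to the projector onto the negative eigenspace of $\nabla^2f(p)$.*

*Proof.* The assertion about the standard choice was proved in section 3.2. For fixed $\tau$ and $R$, consider the pairs $(y,t)$ with $0\le t\le\tau$ whose arc lies in the closed ball of radius $R$. They form a compact subset of the domain. The ray leaves this set, so

$$
s_j\to s_{\max}\ \text{ and }\ \sup_j\varrho(s_j)<\infty\quad\Longrightarrow\quad t(s_j)\to\infty .\tag{4.3}
$$

*Step 1: $\varrho$ has a limit in $[0,\infty]$.* Suppose that $\liminf\varrho<R<\limsup\varrho$. By continuity there are $s_j\to s_{\max}$ with $\varrho(s_j)=R$. By (4.3), Lemma 4.1 applies to a subsequence of the corresponding arcs. It yields $(y,p,z)\in\mathcal A$ with

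$$
R=\sup_{\sigma\ge0}\max\{\|\varphi_\sigma(y)\|,\|\varphi_{-\sigma}(z)\|\} .
$$

The right side takes only countably many values, whereas $R$ ranges over an interval. This is impossible. So either (a) holds or $\varrho$ is bounded, and we assume the latter from now on.

*Step 2: convergence.* By (4.3), $t(s)\to\infty$. Since $|t'|\le1$, this forces $s_{\max}=\infty$. The limit set of the bounded curve $(y(s),x(s),z(s))$ is nonempty and connected. By Lemma 4.1 it is contained in the countable set $\mathcal A$. It is therefore a single point $(y_*,p,z_*)$. In particular, the second assertion of Lemma 4.1 holds for all large $s$, and not only along sequences.

*Step 3: the rate.* Let $\mathcal N$ be a bounded neighborhood of $p$ in which (4.1) holds, and take $\sigma_0$ from Lemma 4.1. Parametrize the arc by $[0,2t]$. The maximum principle for (4.1) on $[\sigma_0,2t-\sigma_0]$ gives

$$
d(t)\le\frac{\max\{d(\sigma_0),\,d(2t-\sigma_0)\}}{\cosh\big(2\mu(t-\sigma_0)\big)} .
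$$

Since $d(t)=\|x-p\|_p^2$, this proves (4.2).

*Step 4: the frames.* Split vectors as $v=v^u+v^s$ according to $E^u(p)\oplus E^s(p)$. For $\omega>0$, consider the cone $\|v^s\|_p\le\omega\|v^u\|_p$. Along the variational equation,

$$
\frac d{d\sigma}\big(\|v^s\|_p^2-\omega^2\|v^u\|_p^2\big)\le-2\mu_p\big(\|v^s\|_p^2+\omega^2\|v^u\|_p^2\big)+O\big(\|DF-DF(p)\|\,\|v\|_p^2\big).
$$

The cone is therefore forward invariant along orbit segments in a small neighborhood $\mathcal N$ of $p$.

By (R2) and the inclination lemma, the nonzero vectors of $D\varphi_{\sigma_0}(y_*)\operatorname{span}(U_0)$ lie in the interior of the cone when $\sigma_0$ is large. The same holds with $y(s)$ in place of $y_*$ for large $s$. The arc stays in $\mathcal N$ from time $\sigma_0$ to its midpoint, so $\operatorname{span}(U)$ lies in the cone. As $\omega$ is arbitrary, $\operatorname{span}(U)\to E^u(p)$. The same argument in reversed time, applied to the tangent space of $T$ at $z(s)$, gives $\ker V^\top\to E^s(p)$.

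The two limit spaces are complementary, so $|\delta|$ tends to a limit $\delta_*>0$. Thus $t'=\delta$ eventually has constant sign, and the sign is positive because $t\to\infty$. If $M=I$, the two spaces are orthogonal, which gives the last assertion. ∎

In case (b) with $M=I$, the oblique reflector becomes a Householder reflector in the limit, and the rate is that of the linearized GAD. Alternative (a) cannot be dropped, since $f$ may have no critical point of index $k$.

### 4.3. Excluding escape.

**COROLLARY 4.3.** *Let $F$ be Morse–Smale, and make the standard choice. In each case below, alternative (b) holds for almost every $x_0$ in the stated set.*

1. *(Periodic energies.) The function $f$ is periodic with respect to a lattice of rank $n$. Here $k$ and $U_0$ are arbitrary, and $x_0\in\mathbb R^n$.*
2. *(Saddle point geometry.) The function $f$ tends to $-\infty$ at infinity on each translate of $\operatorname{span}(U_0)$, it is bounded below on each translate of $\operatorname{span}(U_\perp)$, and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$. Here $x_0\in\mathbb R^n$.*
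3. *(Mountain pass geometry.) The function $f$ tends to $+\infty$ at infinity and has two local minimizers $m_0,m_1$ at distance $\ell>0$. Here $k=1$, $U_0=(m_1-m_0)/\ell$, and $x_0$ lies in a sufficiently thin cylinder about the middle third of the segment $[m_0,m_1]$.*
4. *(A given saddle point.) At a critical point $p$, the matrix $U_0^\top\nabla^2f(p)U_0$ is negative definite and $U_\perp^\top\nabla^2f(p)U_\perp$ is positive definite. Here $x_0$ lies in a small neighborhood of $p$, and the limit is $p$.*

*Proof.* By Theorem 4.2 it suffices to bound the arcs.

1. The set $\mathcal C$ of critical values is finite. Nondegeneracy and periodicity give $\|\nabla f\|^2\ge c\operatorname{dist}(f,\mathcal C)$ on $\mathbb R^n$, for some $c>0$. By (3.2), every orbit has length at most
$$
\ell_f:=4c^{-1/2}\int_{\min f}^{\max f}\operatorname{dist}(v,\mathcal C)^{-1/2}\,dv<\infty .
$$
Since $y-x_0\perp z-x_0$, we have $\|y-x_0\|\le\|y-z\|\le\ell_f$. So every arc stays within $2\ell_f$ of $x_0$.

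2. We have $\inf_Tf\le f(z)\le f(y)\le\sup_Sf$, and both outer bounds are finite. Hence $y$ stays in a bounded part of $S$. Outside some ball, $\|\nabla f\|\ge c>0$. By (3.2), the part of an arc outside that ball has length at most $4(\sup_Sf-\inf_Tf)/c$.

3. Choose $r>0$ so that forward orbits starting within $r$ of $m_i$ stay within $\ell/3$ of $m_i$, for $i=0,1$. Let $x_0=m_0+\zeta U_0+w$, where $w\perp U_0$, $\|w\|<r$, and $\ell/3<\zeta<2\ell/3$. The points $m_0+w$ and $m_1+w$ lie on the line $S$, and their forward orbits never meet $T$. Therefore $y(s)$ stays between these two points, and all arcs lie in one sublevel set of $f$.

4. Take a small closed $\|\cdot\|_p$-ball $B$ about $p$ that contains no other critical point. We may assume that (4.1) holds in $B$ and that the two compressions of the Hessian are bounded there by $-cI$ from above and by $cI$ from below, respectively. If $x_0$ and an arc lie in $B$, then
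$$
0\le f(y)-f(z)\le\|\nabla f(x_0)\|\big(\|y-x_0\|+\|z-x_0\|\big)-\tfrac c2\big(\|y-x_0\|^2+\|z-x_0\|^2\big).
$$
So both endpoints are within $O(\|x_0-p\|)$ of $p$. By the convexity of $d$, so is the whole arc. If $x_0$ is close to $p$, continuity in $s$ now prevents the arcs from reaching $\partial B$. ∎

Case 2 includes every Morse function $f(x)=\frac12x^\top Ax+g(x)$ with $\nabla g$ bounded and $A$ invertible of index $k$, if $U_0$ spans the negative eigenspace of $A$. Case 3 gives a rule for choosing the initial direction, a question raised in [5]. Case 4 shows that every saddle point of index $k$ is reached from a set of initial data of positive measure.

### 4.4. Mean running time.

Since $t$ can decrease, one may ask how much time is lost at turning points. Averaging over the starting point, as in the analysis of homotopy methods in [18], gives an answer that does not involve $n$.

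Make the standard choice, and let $\Theta(x_0,\tau)$ be the Lebesgue measure of $\{s\ge0:t(s)\le\tau\}$. Suppose that, on $\mathbb R^n$, the sum of the $k$ largest eigenvalues of $\frac12(DF+DF^\top)$ is at most $\Lambda$. If $M=I$ and $\nabla^2f\succeq-LI$, we may take $\Lambda=kL$. The Morse–Smale property is not needed here.

**THEOREM 4.4.** *Fix $a\in\mathbb R^{n-k}$ and sets $B,D\subset\mathbb R^k$ of finite positive measure. Suppose that, for almost every $b\in B$, the solution starting at $x_0=U_\perp a+U_0b$ keeps $U_0^\top y(s)$ in $D$. Then*

$$
\frac1{|B|}\int_B\Theta(U_\perp a+U_0b,\tau)\,db\ \le\ \frac{|D|}{|B|}\int_0^\tau e^{2\Lambda t}\,dt .\tag{4.4}
$$

*If $f$ and $M$ are periodic with respect to the same lattice of rank $n$, and $x_0$ is uniformly distributed on a period cell, then*

$$
\mathbb E\,\Theta(x_0,\tau)\le\int_0^\tau e^{2\Lambda t}\,dt .\tag{4.5}
$$

*Proof.* Put $\tilde h(\eta,t)=U_0^\top\varphi_{2t}(U_\perp a+U_0\eta)$. For almost every $b$, the solution traces part of the regular level set $\tilde h^{-1}(b)$ injectively, and its arclength element there is $\|(\eta',t')\|\,ds$.

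Apply the coarea formula for $\tilde h$ to the function $1/\|(\eta',t')\|$, on the set of regular points in $D\times[0,\tau]$. By (3.5),

$$
\int_B\Theta\,db\le\int_0^\tau\!\!\int_D\det R_U\,\det R_V\,d\eta\,dt ,
$$

where the integrand is taken to be zero if the arc does not exist.

Under the variational equation, the logarithm of the volume of a $k$-frame grows at the rate $\operatorname{trace}(E^\top DF\,E)\le\Lambda$, where $E$ is an orthonormal basis of its span. So the product of the $k$ largest singular values of $D\varphi_t$ is at most $e^{\Lambda t}$. This bounds both $\det R_U$ and $\det R_V$, and (4.4) follows.

In the periodic case, let $B$ be a cube of side $R$, and let $D$ be the concentric cube of side $R+2\ell_f$. Average (4.4) over $a$ in a cube of side $R$. The function $\Theta(\cdot,\tau)$ is nonnegative and periodic. As $R\to\infty$, whole period cells fill a fraction of the resulting box that tends to one, and $|D|/|B|\to1$. This gives (4.5). ∎

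In the mountain pass case the ratio $|D|/|B|$ is $3$. For $M=I$, an arc with $t=\tau$ contains a point at which $\|\nabla f\|^2\le(f(y)-f(z))/(2\tau)$. The theorem bounds the mean time needed to produce such an arc. It does not bound the constant in (4.2), which depends on $f$ and $x_0$.

## 5. Numerical realization.

### 5.1. Numerical methods.

Evaluating (3.4) by integrating the gradient flow backward from $x$ would be unstable. It is better to keep the whole arc as the unknown. For the standard choice and an integer $N$, consider

$$
\begin{cases}
\xi_{i+1}=\xi_i+\dfrac tN\,F(\xi_i),\qquad i=0,\dots,2N-1,\\[4pt]
U_\perp^\top(\xi_0-x_0)=0,\qquad U_0^\top(\xi_{2N}-x_0)=0 .
\end{cases}\tag{5.1}
$$

This system has one more unknown than it has equations, so its solution curve can be traced by predictor–corrector continuation [1].

For $M=I$, put $C_i=I-\frac tN\nabla^2f(\xi_i)$. The discrete counterparts of $U$ and $V$ are the orthonormal factors of

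$$
C_{N-1}\cdots C_1C_0\,U_0\qquad\text{and}\qquad C_NC_{N+1}\cdots C_{2N-1}\,U_0 .
$$

These are two subspace iterations, started at the two ends of the arc. The hybrid method of [5] performs finitely many subspace iterations from a fixed frame, with the Hessian frozen at the current point. The correction consists of evaluating the Hessian along the arc instead.

**PROPOSITION 5.1.** *Make the standard choice, and suppose that the hypotheses and alternative (b) of Theorem 4.2 hold. For every $\epsilon>0$ there are $\tau$ and $N_0$ with the following property. For $N\ge N_0$, the system (5.1) has a compact smooth curve of solutions, along which its Jacobian has full rank. The curve starts at $t=0$, $\xi_i\equiv x_0$, and ends at a solution with $t=\tau$ and $\|\xi_N-p\|<\epsilon$.*

*Proof.* Choose $s_1$ so that $t'(s_1)>0$ and $\|x(s_1)-p\|<\epsilon/2$, and so that $t(s)<\tau:=t(s_1)$ for $s<s_1$. The part of $\Gamma$ with $0\le s\le s_1$ is a compact embedded curve. The map $h$ is a submersion along it, and it meets $t=0$ and $t=\tau$ transversally at its ends.

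Eliminating the $\xi_i$ reduces (5.1) to an equation $h_N(\eta,t)=0$. The recursion is Euler's method with step $1/N$ for $d\xi/d\sigma=tF(\xi)$ on $[0,2]$. Its derivatives in $(\eta,t)$ satisfy Euler's method for the variational equations. Hence $h_N\to h$ and $\xi_N\to\varphi_t(y)$ in $C^1$ near the curve. Also $h_N(\cdot,0)=h(\cdot,0)$. The implicit function theorem, applied in a tubular neighborhood of the curve, gives the result. ∎

The endpoint can then be passed to any locally convergent method, including (1.1).

### 5.2. A saddle point problem of Lane–Emden type.

A discretization of $-\Delta u=u^3$ with Dirichlet conditions leads to

$$
f(u)=\tfrac12u^\top Ku-\tfrac14\sum_{i=1}^nu_i^4,\qquad K\ \text{symmetric positive definite};\tag{5.2}
$$

see [5, Example 5]. This function is Morse for almost every $K$, by parametric transversality, because $K\mapsto Ku$ is onto when $u\ne0$. It is unbounded below on every plane, so we replace the plane $T$ by a sphere. For $W\in\mathbb R^{n\times(k-1)}$ and $r>0$, take

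$$
S=\operatorname{span}(U_0),\qquad \beta(z)=\big(W^\top z,\ \tfrac12(\|z\|^2-r^2)\big).\tag{5.3}
$$

**THEOREM 5.2.** *Let $f$ be an even Morse function that has a local minimum at $0$ and tends to $-\infty$ at infinity. Let $M$ be even and $F$ Morse–Smale; the choice (3.6) ensures this with probability one. Let $1\le k\le n-1$. For almost every $k$-dimensional subspace $S$, and then for almost every $(W,r)$, the set $S\cap T$ consists of two points $\pm x_0$, and the solution of (3.4) with (5.3) that starts at $x_0$ satisfies alternative (b) of Theorem 4.2. In particular, it converges to a saddle point of index exactly $k$.*

*Proof.* The map $(\eta,U_0)\mapsto U_0\eta$ is a submersion where $\eta\ne0$. The origin belongs to no stable manifold other than $W^s(0)$, which is open. So almost every $S$ is transverse to all stable manifolds.

At every $z\neq0$, the derivative of $\beta$ with respect to $(W,r)$ is onto. Apply parametric transversality with $z$ ranging over $S$, over each $W^u(p)$, and over the map $(y,t)\mapsto\varphi_{2t}(y)$. It follows that $(S,T)$ is regular for almost every $(W,r)$. For almost every $W$, the space $S\cap\ker W^\top$ is a line, so $S\cap T=\{\pm x_0\}$.

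Since $F$ is odd, the map $(y,t)\mapsto(-y,t)$ preserves $\Gamma$. It has no fixed point in $\Gamma$, because $0$ is an equilibrium that does not lie on $T$. If the component starting at $(x_0,0)$ were a compact interval, it would end at $(-x_0,0)$. The map would then send this interval to itself and would have a fixed point. So the component is a ray.

Finally, every arc lies in the compact set $\{f\ge\min_Tf\}$, so escape is impossible. ∎

The theorem applies to (5.2) whenever that function is Morse, on any mesh, and it needs no initial approximation of the solution.

## 6. Conclusion.

The Householder reflector and the Oja flow of the generalized GAD describe the intersection of a descending surface with an ascending one, under the approximation that both remain flat. Removing this approximation gives a system with the global behavior of gradient descent. For Morse–Smale fields, almost every solution that does not escape converges to a saddle point of the prescribed index, and a small random preconditioner extends this to all Morse functions. Escape is ruled out for periodic energies and for the minimax geometries treated above.

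The results are theoretical and finite-dimensional, and no numerical experiments are reported. Each evaluation of the corrected field requires work along a whole arc, and the bound on the mean running time is exponential in the duration of that arc. It remains open how much of the arc can be discarded without losing the guarantee.
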